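\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Adm}{\mathcal{C}}
\newcommand{\Proj}{\mathsf{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\la}{\lambda_{\mathrm{a}}}
\newcommand{\lgm}{\lambda_{\mathrm{g}}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[Isoperimetric inequalities for Volterra distortions]{Sharp isoperimetric inequalities for Volterra distortions in planar linearized elasticity}
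\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the plane strain energy of a Volterra distortion of a hollow cylinder depends on the cross-section. Among doubly connected sections with given area and given area of the hole, we prove that the concentric annulus is the only maximizer of the determinant of the energy, regarded as a quadratic form in the Frank angle and the Burgers vector. The annulus is also the only maximizer of the energy of a wedge disclination with optimally placed axis. If the hole takes up at most one hundredth of the enclosed area, the same is true for the energy of an edge dislocation averaged over directions. We show that this last statement fails for thin-walled sections.
\end{abstract}

\maketitle

\section{Introduction}

A hollow elastic cylinder can carry stress in the absence of any load: one cuts it open, displaces one face of the cut rigidly, and welds it again. The conditions that exclude such states in the plane go back to Michell \cite{Michell}. Volterra \cite{Volterra} classified them and studied them in detail for the circular tube. His solutions became the standard models of dislocations and disclinations, with the hole playing the role of the core of the defect.

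The variational theory of these models was developed by Cermelli and Leoni \cite{CL} for edge dislocations, and by Cesana, De Luca, and Morandotti \cite{CDLM} in terms of the Airy potential. Cesana, Fabbrini, and Morandotti \cite{CFM} then reduced the equilibrium problem in a perforated domain to a finite-dimensional one. It is governed by a matrix $\M$, given by cell formulas, which depends on the geometry but not on the elastic constants. Such energies can be computed explicitly in disks \cite{CDLM,CMS} and numerically in other domains \cite{CFLM}. In this paper we ask how large they can be for a given amount of material, and which shape makes them largest.

For antiplane distortions the answer is classical. The energy of a screw dislocation is proportional to the conformal modulus of the cross-section. Carleman \cite{Carleman} proved in 1918 that the concentric annulus has the largest modulus among doubly connected domains with given area and given area of the hole. P\'olya and Weinstein \cite{PW} proved the analogous statement for the torsional rigidity; see \cite{PS} for the general theory and \cite{AB} for a recent quantitative version.

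In-plane distortions lead instead to a fourth-order problem. Sharp fourth-order inequalities are known for the fundamental tone \cite{Nad,AshBen}, the compliance \cite{ABLL}, and, since 2026, the buckling load of a clamped plate (see \cite{DSZ} and the work of Tang and Zhang cited there). In all these problems the extremal function is radial and has one sign, whereas the Airy potential of an edge dislocation has neither property. To our knowledge, no analogue of Carleman's theorem was known for edge dislocations or for wedge disclinations.

Let $\Sigma=\Omega\setminus K$ be a cross-section with hole $K$, let $E$ and $\nu$ be Young's modulus and Poisson's ratio, and set
\begin{equation}\label{eq:def}
Y\coloneqq\frac{E}{1-\nu^2},\qquad L\coloneqq\frac12\log\frac{|\Omega|}{|K|},\qquad
V(x)\coloneqq 1-\frac{x^2}{\sinh^2x},\qquad w(x)\coloneqq x-\tanh x .
\end{equation}
Let $\E(s,b)$ be the energy stored by the distortion with Frank angle $s$ and Burgers vector~$b$. Our main result, Theorem~\ref{thm:main}, states that every cross-section satisfies
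\begin{equation}\label{eq:intro1}
\det\M\geq\frac{256\,\pi^4}{|\Sigma|\,V(L)\,w(L)^2}
\qquad\text{and}\qquad
\min_{b\in\R^2}\E(1,b)\leq\frac{Y}{32\pi^2}\,|\Sigma|\,V(L),
\end{equation}
and that
\begin{equation}\label{eq:intro2}
\frac1{2\pi}\int_{\{|b|=1\}}\E(0,b)\,\ud\mathcal H^1(b)\leq\frac{Y}{8\pi}\,w(L)\qquad\text{whenever }|K|\leq\frac{|\Omega|}{100}.
\end{equation}
In each of the three inequalities, equality holds exactly for the concentric annulus. No convexity or closeness to the annulus is assumed.

The volume of the ellipsoid $\{\E\leq1\}\subset\R^3$ is proportional to $\sqrt{\det\M}$. In this sense, the first inequality says that Volterra's tube is the stiffest of all hollow cylinders. Inequality \eqref{eq:intro2} covers the regime of the core radius approach, and some restriction on the hole is necessary: it fails for certain thin D-shaped tubes (Proposition~\ref{prop:counter}). As consequences of \eqref{eq:intro2}, we obtain sharp bounds for the renormalized energy of an edge dislocation and for the mobility of a particle in a planar Stokes flow.

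The proof starts, like Carleman's, from the Laurent coefficients of the conformal map of an annulus onto $\Sigma$. We bound the energy by testing the Airy problem with harmonic functions, which leads to Hankel operators on the Bergman space of the annulus. A large energy then forces upper bounds on the Laurent coefficients, and these are incompatible with the prescribed areas. The use of square integrable holomorphic functions in plane elasticity is classical, see \cite{Friedrichs}. Hankel operators on Bergman spaces were related to torsion by Bell, Ferguson, and Lundberg \cite{BFL}, and Olsen and Reguera \cite{OR} reproved Saint-Venant's inequality by estimating them on the disk. Our computation in Proposition~\ref{prop:constraints} is of the same kind as theirs.

Section~\ref{sec:prel} introduces the energy, the test functions, and the conformal coordinates. The results are stated and proved in Section~\ref{sec:main}. Some elementary inequalities and the counterexample are deferred to the appendices.

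\section{Preliminaries}\label{sec:prel}

We identify $\R^2$ with $\C$ and write $z=x_1+ix_2$. A \emph{hollow section} is a set $\Sigma=\Omega\setminus K$, where $\Omega$ is a bounded, simply connected Lipschitz domain and $K\subset\Omega$ is the closure of a simply connected Lipschitz domain. We denote by $\Sigma^*$ the annulus, centered at the origin, whose boundary circles enclose the areas $|K|$ and $|\Omega|$.

\subsection{Energy of a distortion: Airy potential formulation}
Following \cite{CDLM,CFM}, the Airy potentials of traction-free stress fields form the class
\[
\Adm\coloneqq\{v\in H^2_0(\Omega): v=a_v\text{ on $K$, for some affine function }a_v\}.
\]
Let $\Pi b\coloneqq(b_2,-b_1)$. The distortion with Frank angle $s$ about the origin and Burgers vector $b$ is described by the minimizer $\hat v\in\Adm$ of
\begin{equation}\label{eq:I}
\mathcal I(v)\coloneqq\frac Y2\int_\Sigma(\Delta v)^2\,\ud x+s\,a_v(0)+\langle\nabla a_v,\Pi b\rangle .
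\end{equation}
Since $\int_\Sigma|\nabla^2v|^2=\int_\Sigma(\Delta v)^2$ on $\Adm$, the first term is the elastic energy. If $K$ is a disk centered at the origin, \eqref{eq:I} is the functional of \cite[Theorem~3.1]{CFM}. We use the same functional for holes of any shape, and we set $\E(s,b)\coloneqq\frac Y2\int_\Sigma(\Delta\hat v)^2=-\min_{\Adm}\mathcal I$.

The matrix $\M=(\M_{jk})_{j,k=0}^2$ of \cite[Section~3.1]{CFM} is the symmetric, positive definite matrix such that, for $A=(a_0,a_1,a_2)$,
\[
\langle\M A,A\rangle=\min\Big\{\int_\Sigma(\Delta v)^2\,\ud x: v\in\Adm,\ a_v=a_0+a_1x_1+a_2x_2\Big\}.
\]
Minimizing \eqref{eq:I} first with $A$ fixed and then over $A$, we get
\begin{equation}\label{eq:E}
\E(s,b)=\frac Y2\big\langle\M^{-1}(s,\Pi b),(s,\Pi b)\big\rangle,\qquad\text{whence}\qquad
\min_{b}\E(s,b)=\frac{Ys^2}{2\M_{00}} .
\end{equation}
Moving the axis of rotation amounts to changing $b$. The last quantity is therefore the energy of a wedge disclination whose axis is optimally placed.

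For edge dislocations we have $\E(0,b)=\frac{Y}{8\pi}W(\Pi b)$, where
\begin{equation}\label{eq:W}
W(\beta)\coloneqq4\pi\sup_{v\in\Adm\setminus\{0\}}\frac{\langle\nabla a_v,\beta\rangle^2}{\int_\Sigma(\Delta v)^2\,\ud x}.
\end{equation}
The matrix of the quadratic form $W$ is $4\pi$ times the lower right $2\times2$ block of $\M^{-1}$. We denote the arithmetic and geometric means of its eigenvalues by
\[
\la\coloneqq\tfrac12\tr W\ \geq\ \lgm\coloneqq\sqrt{\det W}.
\]
Both are invariant under similarities, and the left-hand side of \eqref{eq:intro2} equals $\frac Y{8\pi}\la$. By Cramer's rule applied to $\M^{-1}$,
\begin{equation}\label{eq:det}
\det\M=\frac{16\pi^2\,\M_{00}}{\lgm^2}.
\end{equation}

\subsection{Harmonic test functions}
Let $\gamma\subset\Sigma$ be a smooth Jordan curve surrounding $K$, oriented counter-clockwise, with outer normal $n$. For $\varphi$ holomorphic in $\Sigma$ we set $\Res\varphi\coloneqq\frac1{2\pi i}\int_\gamma\varphi\,\ud z$.

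\begin{proposition}\label{prop:test}
Let $v\in\Adm$. If $F\in L^2(\Sigma;\C)$ is harmonic, then
\begin{equation}\label{eq:green}
\int_\Sigma F\,\Delta v\,\ud x=\int_\gamma\big(a_v\,\partial_nF-F\,\partial_na_v\big)\,\ud\mathcal H^1 .
\end{equation}
If $\varphi,\psi\in L^2(\Sigma;\C)$ are holomorphic, then
\begin{equation}\label{eq:res}
\int_\Sigma\re\varphi\,\Delta v\,\ud x=-2\pi\langle\nabla a_v,\Res\varphi\rangle
\end{equation}
and
\begin{equation}\label{eq:test}
\lgm\big(|\Res\varphi|^2-|\Res\psi|^2\big)\leq\frac1{2\pi}\int_\Sigma|\varphi+\bar\psi|^2\,\ud x .
\end{equation}
If $\Res\psi=0$, then \eqref{eq:test} holds with $\la$ in place of $\lgm$.
\end{proposition}

\begin{proof}
Let $\eta\in C_c^\infty(\Omega)$ be equal to $1$ in a neighborhood of the closed region bounded by~$\gamma$. Then $v-\eta a_v\in H^2_0(\Sigma)$, so its Laplacian is orthogonal to $F$ by density. Green's formula for $F$ and $\eta a_v$ outside $\gamma$ gives \eqref{eq:green}.

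Along $\gamma$ we have $\partial_n\varphi\,\ud\mathcal H^1=-i\,\ud\varphi$ and $\ud a_v+i\,\partial_na_v\,\ud\mathcal H^1=(a_1-ia_2)\,\ud z$. After an integration by parts, the right-hand side of \eqref{eq:green} with $F=\varphi$ becomes
\[
i(a_1-ia_2)\int_\gamma\varphi\,\ud z=-2\pi(a_1-ia_2)\Res\varphi .
\]
Taking real parts gives \eqref{eq:res}.

By \eqref{eq:W}, \eqref{eq:res}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
W(\Res\varphi)\leq\frac1\pi\int_\Sigma(\re\varphi)^2\,\ud x .
\end{equation}
We apply this to $\varphi+\psi$ and to $i(\varphi-\psi)$, whose real parts are $\re(\varphi+\bar\psi)$ and $-\im(\varphi+\bar\psi)$. With $\beta=\Res\varphi$ and $\beta'=\Res\psi$, we obtain
\[
W(\beta+\beta')+W(i(\beta-\beta'))\leq\frac1\pi\int_\Sigma|\varphi+\bar\psi|^2\,\ud x .
\]
If $\beta'=0$, the left-hand side equals $2\la|\beta|^2$. In general it equals $\tr(Q^\top WQ)$, where $Q$ is the real matrix with columns $\beta+\beta'$ and $i(\beta-\beta')$. This trace is at least $2\lgm|\det Q|$, and $\det Q=|\beta|^2-|\beta'|^2$.
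\end{proof}

\subsection{Conformal coordinates}
Let $\ell>0$ be the conformal modulus of $\Sigma$. Thus there is a conformal map $f$ of the annulus $\{\zeta=e^{t+i\vartheta}:|t|<\ell/2\}$ onto $\Sigma$, under which the inner circle corresponds to $\partial K$. We identify functions on $\Sigma$ and on the annulus through $f$, and we set
\[
h(\zeta)\coloneqq\zeta f'(\zeta)=\sum_{n\in\mathbb Z}h_n\zeta^n,\qquad h_0=0 .
\]
The function $h$ has no zeros, and the area element is $|h|^2\,\ud t\,\ud\vartheta$. Moreover, $\Res\varphi$ is the constant Laurent coefficient of $\varphi h$.

Let $\|\cdot\|$ be the $L^2$ norm for the measure $\ud t\,\ud\vartheta/2\pi$, and let $\Proj$ be the orthogonal projection onto the holomorphic functions. The monomials are an orthogonal basis of the range of $\Proj$, with
\[
\|\zeta^n\|^2=\int_{-\ell/2}^{\ell/2}e^{2nt}\,\ud t=\ell\,S(n\ell),\qquad\text{where}\quad S(x)\coloneqq\frac{\sinh x}{x}.
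\]
We also set $g\coloneqq\log S$, so that $g'(x)=\coth x-1/x$ and $x^2g''(x)=V(x)$.

The image of the circle $\{|\zeta|=e^t\}$ encloses the area $\pi\sum_{n\neq0}|h_n|^2e^{2nt}/n$. As $t\to\ell/2$ and $t\to-\ell/2$, this tends to $|\Omega|$ and to $|K|$, respectively. Hence the \emph{weights}
\[
p_n\coloneqq\frac{2\pi}{|\Sigma|}\,|h_n|^2\,\ell\,S(n\ell)\geq0
\]
satisfy $p_0=0$ and
\begin{equation}\label{eq:area}
\sum_{n\neq0}p_n=1,\qquad\sum_{n\neq0}p_n\coth(n\ell)=\frac{|\Omega|+|K|}{|\Omega|-|K|}=\coth L .
\end{equation}
This contains Carleman's theorem: the \emph{deficit}
\[
\delta\coloneqq L-\ell
\]
is nonnegative, and it vanishes if and only if $p_1=1$, that is, if and only if $\Sigma$ is a concentric annulus.

\section{Main results}\label{sec:main}

We shall see in Proposition~\ref{prop:annulus} that the annulus $\Sigma^*$ satisfies
\begin{equation}\label{eq:annulus}
\E_{\Sigma^*}(s,b)=\frac{Y}{32\pi^2}\,|\Sigma|\,V(L)\,s^2+\frac{Y}{8\pi}\,w(L)\,|b|^2 .
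\end{equation}
The next theorem compares every other section with it.

\begin{theorem}\label{thm:main}
Let $\Sigma=\Omega\setminus K$ be a hollow section which is not a concentric annulus, and let $L$, $V$, and $w$ be as in \eqref{eq:def}.
\begin{enumerate}
\item[(I)] We have
\[
\det\M(\Sigma)>\det\M(\Sigma^*)=\frac{256\,\pi^4}{|\Sigma|\,V(L)\,w(L)^2}.
\]
\item[(II)] For every $s\neq0$,
\[
\min_b\E_\Sigma(s,b)\leq\frac{Ys^2}{32\pi^2}\,|\Sigma|\,V(\ell)<\min_b\E_{\Sigma^*}(s,b).
\]
\item[(III)] If $|K|\leq|\Omega|/100$, then $\la(\Sigma)<\la(\Sigma^*)=w(L)$.
\item[(IV)] We always have $\lgm(\Sigma)<\frac43w(L)$. If $\Sigma$ is invariant under a nontrivial rotation, then $\lgm(\Sigma)<w(L)$. If this rotation is about the origin and is not a half-turn, then $\E_\Sigma(s,b)<\E_{\Sigma^*}(s,b)$ for every $(s,b)\neq(0,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument occupies the following subsections. Part (II) follows from \eqref{eq:E} and Proposition~\ref{prop:wedge}, because $\ell<L$ and $V$ is strictly increasing. Part (III) is Proposition~\ref{prop:small}, and part (I) is Proposition~\ref{prop:det}.

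The first two claims of (IV) follow by combining Propositions~\ref{prop:near} and~\ref{prop:far}. Under the last assumption of (IV), the matrix $\M$ commutes with $\operatorname{diag}(1,Q)$, where $Q\neq\pm\mathrm{Id}$ is a rotation. Hence $\M$ is diagonal and $W(\beta)=\lgm|\beta|^2$, so the last claim follows from (II) and from $\lgm<w(L)$.
\end{proof}

The assumption on the hole in (III) cannot be dropped, as we show in Appendix~\ref{app:B}.

\begin{proposition}\label{prop:counter}
There are hollow sections, with $\Omega$ and $K$ convex and $|K|/|\Omega|$ arbitrarily close to $1$, for which $\la>w(L)$.
\end{proposition}

When the core radius vanishes, the proof of (III) gives a quantitative bound on the renormalized energy, averaged over the directions of the Burgers vector.

\begin{corollary}\label{cor:renorm}
Let $|\Omega|=\pi R^2$, let $\xi\in\Omega$, and let $\rho$ be the conformal radius of $\Omega$ at $\xi$. Then
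\[
\limsup_{\varepsilon\to0}\Big(\la\big(\Omega\setminus\overline B_\varepsilon(\xi)\big)-\log\frac1\varepsilon\Big)\leq\log\rho-\frac{3\rho^2}{2\rho^2+R^2}\leq\log R-1 .
\]
The left-hand side equals $\log R-1$ if and only if $\Omega=B_R(\xi)$.
\end{corollary}

\begin{remark}
We point out two further consequences.
\begin{enumerate}
\item If the body has additional traction-free holes carrying no defect, the competitors in \eqref{eq:I} must be affine on these holes too, and $\E$ can only decrease. All our upper bounds on the energy therefore remain valid, with $\Sigma$ denoting the section in which the additional holes are filled.
\item Let $K$ be a rigid particle translating with velocity $U$, without rotating, in a container $\Omega$ filled with a Stokes fluid of unit viscosity. Its resistance matrix $\mathcal R$ is defined by minimizing $\int_\Omega|\nabla u|^2$ among divergence-free fields $u\in H^1_0(\Omega;\R^2)$ with $u=U$ on $K$. These fields are rotated gradients of functions in $\Adm$, so $4\pi\mathcal R^{-1}$ and $W$ have the same eigenvalues. By (III), if $|K|\leq|\Omega|/100$, the mean mobility satisfies $\frac12\tr\mathcal R^{-1}\leq w(L)/4\pi$, with equality only for concentric disks. For variational bounds on settling speeds in an unbounded three-dimensional fluid, see \cite{Weinberger}.
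\end{enumerate}
\end{remark}

\subsection{Wedge disclinations and the circular tube}

\begin{proposition}\label{prop:wedge}
Every hollow section satisfies $\M_{00}\geq16\pi^2/\big(|\Sigma|\,V(\ell)\big)$.
\end{proposition}

\begin{proof}
The function $F\coloneqq t-\Proj(th)/h$ is harmonic and square integrable in $\Sigma$. The flux of $t=\log|\zeta|$ through $\gamma$ is $2\pi$, while the flux of a holomorphic function vanishes. If $a_v=1$, then \eqref{eq:green} gives $\int_\Sigma F\Delta v=2\pi$. Hence
\begin{equation}\label{eq:wedgeCS}
4\pi^2\leq\M_{00}\int_\Sigma|F|^2\,\ud x=2\pi\,\M_{00}\,\|th-\Proj(th)\|^2 .
\end{equation}
The functions $t\zeta^n-\Proj(t\zeta^n)$ are mutually orthogonal. The squared norm of the $n$-th one is $\|\zeta^n\|^2$ times the variance of $t$ for the probability density proportional to $e^{2nt}$. This variance is $\frac14\frac{\ud^2}{\ud n^2}\log S(n\ell)=\frac14\ell^2g''(n\ell)$. By Lemma~\ref{lem:g}(i), $g''(n\ell)\leq g''(\ell)$ for $n\neq0$, so that
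\begin{equation}\label{eq:wedgeF}
\int_\Sigma|F|^2\,\ud x=\frac{|\Sigma|}4\sum_{n\neq0}p_n\,\ell^2g''(n\ell)\leq\frac{|\Sigma|}{4}\,V(\ell).
\end{equation}
Together with \eqref{eq:wedgeCS}, this proves the claim.
\end{proof}

The next formula is classical. We include a proof in order to fix the constants.

\begin{proposition}\label{prop:annulus}
Formula \eqref{eq:annulus} holds.
\end{proposition}

\begin{proof}
Let $\Sigma=\{r_0<r<r_1\}$, where $r=|x|$. By symmetry, $\M$ is diagonal and $W$ is isotropic.

In the previous proof we now have $p_1=1$ and $\ell=L$, so \eqref{eq:wedgeF} is an equality. Moreover, $F$ is $\log r$ minus its mean over $\Sigma$. Let $v$ be the radial solution of $\Delta v=F\mathbf 1_\Sigma$ in $\Omega$ which vanishes on $\partial\Omega$. It is constant on $K$ and has zero normal derivative on $\partial\Omega$. Thus $v\in\Adm$, and \eqref{eq:wedgeCS} is an equality too. This gives the coefficient of $s^2$.

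Next, let $v=x_1U(r)$, where $U$ is constant for $r\leq r_0$, $U(r_1)=0$, and
\[
U'(r)=r^{-3}(r^2-r_0^2)(r^2-r_1^2)\qquad\text{in }(r_0,r_1).
\]
Then $v\in\Adm$. With $\sigma=r_0^2+r_1^2$ and $\varphi=1/z-2z/\sigma$, we have $\Delta v=x_1r^{-3}(r^3U')'=-2\sigma\re\varphi$ in $\Sigma$. Hence \eqref{eq:CS} is an equality for this $\varphi$, and
\[
W(e_1)=\int_{r_0}^{r_1}\Big(\frac1r-\frac{2r}\sigma\Big)^2r\,\ud r=\log\frac{r_1}{r_0}-\frac{r_1^2-r_0^2}{r_1^2+r_0^2}=w(L).\qedhere
\]
\end{proof}

\subsection{Edge dislocations: constraints on the weights}
We introduce the function
\begin{equation}\label{eq:Theta}
\Theta(x,y)\coloneqq\frac{2\sinh\big(g(x)-g(y)\big)}{(x^2-y^2)\,S(x-y)},
\end{equation}
extended by continuity to $|x|=|y|$, and the numbers $\theta_n\coloneqq\ell\,\Theta(n\ell,\ell)$. Note that $\Theta(-x,-y)=\Theta(x,y)$. We prove in Lemma~\ref{lem:Theta} that
\begin{gather}
S(x+y)-\frac{S(x)^2}{S(x-y)}=y^2S(x)S(y)\,\Theta(x,y),\qquad0<\Theta\leq\frac13,\label{eq:Theta1}\\
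\theta_1=g'(\ell),\qquad\theta_2=\tfrac13\tanh\ell,\qquad\theta_n\leq\theta_2\quad\text{for }n\notin\{0,1\}.\label{eq:Theta2}
\end{gather}
For $0<\lambda<\ell$ we set
\[
\kappa(\lambda)\coloneqq\frac1\lambda-\frac1\ell,\qquad\tau(\lambda)\coloneqq\frac1{\ell^2\kappa(\lambda)}-\theta_1=\frac1{\ell-\lambda}-\coth\ell .
\]

\begin{proposition}\label{prop:constraints}
We have $\la<\ell$. If $0<\lambda\leq\lgm$, then, for every $k\geq1$,
\begin{equation}\label{eq:ck}
p_k-p_{-k}\leq\kappa(\lambda)\,\ell^3k^2\sum_{n}p_n\Theta(n\ell,k\ell)\leq\frac13\,\kappa(\lambda)\,\ell^3k^2 .
\end{equation}
If $0<\lambda\leq\la$, then
\begin{equation}\label{eq:ca}
\tau(\lambda)\,(p_1-p_{-1})^2\leq4\theta_1\,p_1p_{-1}+\theta_2\Big(\sqrt{p_1(1-p_1)}+\sqrt{p_{-1}}\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
All the quantities involved are scale invariant. We may therefore assume that $|\Sigma|=2\pi$, so that $p_n=|h_n|^2\ell S(n\ell)$.

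\smallskip\noindent\emph{Step 1 (a Hankel estimate).} Let $\psi=\sum_kc_k\zeta^k$ be a Laurent polynomial. Then
\[
\bar\psi h=\sum_je^{ij\vartheta}\sum_k\bar c_kh_{j+k}\,e^{(j+2k)t}.
\]
The constant coefficient of $\Proj(\bar\psi h)$ and the residue of $\psi$ are, respectively,
\[
Z\coloneqq\sum_k\bar c_kh_kS(k\ell)\qquad\text{and}\qquad Z'\coloneqq\sum_kc_kh_{-k}.
\]
In $L^2(-\ell/2,\ell/2)$, the squared distance of $e^{(j+2k)t}$ from the multiples of $e^{jt}$ equals $\ell\,[S(x+y)-S(x)^2/S(x-y)]$, where $x=(j+k)\ell$ and $y=k\ell$. By \eqref{eq:Theta1} and the triangle inequality for each $j$,
\[
\|\bar\psi h-\Proj(\bar\psi h)\|^2\leq B\coloneqq\sum_j\Big(\sum_k|c_k|\,|k|\ell\sqrt{S(k\ell)\,p_{j+k}\,\Theta((j+k)\ell,k\ell)}\Big)^2 .
\]

\smallskip\noindent\emph{Step 2 (choice of $\varphi$).} For $\beta\in\C$, let $\varphi\coloneqq\big(\beta+Z-\Proj(\bar\psi h)\big)/h$. This function is holomorphic and square integrable in $\Sigma$, and $\Res\varphi=\beta$. Moreover, $(\varphi+\bar\psi)h$ is the orthogonal sum of the constant $\beta+Z$ and of $\bar\psi h-\Proj(\bar\psi h)$. Assume that $0<\lambda\leq\lgm$, or that $0<\lambda\leq\la$ and $Z'=0$. Then Proposition~\ref{prop:test} gives
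\begin{equation}\label{eq:beta}
\lambda|\beta|^2-\ell\,|\beta+Z|^2\leq B+\lambda|Z'|^2\qquad\text{for every }\beta\in\C .
\end{equation}

By \eqref{eq:area}, there is $k\geq1$ with $p_k>p_{-k}$. For $\psi=h_k\zeta^k-h_{-k}\zeta^{-k}$ we have $Z'=0$ and $Z\neq0$. If $\la\geq\ell$, the left-hand side of \eqref{eq:beta} with $\lambda=\la$ would be unbounded from above. Hence $\la<\ell$.

For a general $\psi$, the maximum over $\beta$ of the left-hand side of \eqref{eq:beta} is then $|Z|^2/\kappa(\lambda)$. Since $\lambda\kappa(\lambda)<1$, we conclude that
\begin{equation}\label{eq:ZB}
|Z|^2-|Z'|^2\leq\kappa(\lambda)\,B .
\end{equation}

\smallskip\noindent\emph{Step 3 (choice of $\psi$).} For $\psi=\zeta^k$ we have, using $S\geq1$,
\[
|Z|^2-|Z'|^2\geq S(k\ell)^2\big(|h_k|^2-|h_{-k}|^2\big)=\frac{S(k\ell)}{\ell}(p_k-p_{-k}),
\]
while $B=k^2\ell^2S(k\ell)\sum_np_n\Theta(n\ell,k\ell)$. This proves \eqref{eq:ck}.

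For $\psi=h_1\zeta-h_{-1}\zeta^{-1}$ we have $Z'=0$, $Z=(p_1-p_{-1})/\ell$, and
\[
B=\sum_j\Big(\sqrt{p_1p_{j+1}\theta_{j+1}}+\sqrt{p_{-1}p_{j-1}\theta_{1-j}}\Big)^2 .
\]
The term with $j=0$ equals $\theta_1(p_1+p_{-1})^2$. By \eqref{eq:Theta2} and Minkowski's inequality, the sum of the other terms is at most $\theta_2\big(\sqrt{p_1(1-p_1)}+\sqrt{p_{-1}}\big)^2$. We divide \eqref{eq:ZB} by $\kappa(\lambda)$ and subtract $\theta_1(p_1-p_{-1})^2$ from both sides to obtain \eqref{eq:ca}.
\end{proof}

These inequalities bound $p_1$ from above, whereas the area constraint bounds it from below. Set
\[
d_1\coloneqq\coth\ell-\coth L=\frac{\sinh\delta}{\sinh\ell\,\sinh L},\qquad
d_m\coloneqq\coth L-\coth(m\ell)\quad(m\geq2),
\]
and $p_*\coloneqq1-p_1-p_{-1}$. If $p_n=0$ for $1<n<m$, which is no restriction when $m=2$, then \eqref{eq:area} gives $\coth L\leq(p_1-p_{-1})\coth\ell+p_*\coth(m\ell)$. Equivalently,
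\begin{equation}\label{eq:lower}
p_*\,d_m+2p_{-1}\coth L\leq(p_1-p_{-1})\,d_1 .
\end{equation}
If $0<\delta<\ell$, then $d_2,d_3>0$, and the addition formulas yield
\begin{equation}\label{eq:ratios}
\theta_2\frac{d_1}{d_2}=\frac{2}{3(\coth\delta-\coth\ell)},\qquad
\theta_2\frac{d_1}{d_3}=\frac{\sinh3\ell}{3\cosh\ell\,\sinh2\ell}\cdot\frac1{\coth\delta-\coth2\ell}.
\end{equation}

\begin{lemma}\label{lem:tau}
Assume that $\delta>0$ and $\la\geq w(L)$. Then $w(L)<\ell$, $\delta<1$, and
\[
\mu\coloneqq\frac1\delta-\coth L>0,\qquad\tau(w(L))>\frac1\mu .
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:constraints}, $\tanh L-\delta=\ell-w(L)>0$. This gives the first three claims. Since $d_1=(\coth\ell\,\coth L-1)\tanh\delta<(\coth\ell\,\coth L-1)\,\delta$, we get
\[
\tau(w(L))=\frac1{\tanh L-\delta}-\coth\ell=\frac{\delta\coth\ell\,\coth L-d_1}{\delta\mu}>\frac1\mu .\qedhere
\]
\end{proof}

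\subsection{Edge dislocations: the core radius regime}

\begin{lemma}\label{lem:quant}
If $0<\delta<\ell$, $d_1<1$, and $0<\lambda\leq\la$, then
\begin{equation}\label{eq:quant}
\tau(\lambda)\,(1-d_1)\leq\Big(2\theta_1+\frac16\Big)d_1+\frac{2+d_1}{3(\coth\delta-\coth\ell)} .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\tau(\lambda)>0$. Inequality \eqref{eq:lower} with $m=2$ can be rewritten as
\[
(1-p_1)\,d_2+p_{-1}(\coth\ell+\coth2\ell)\leq p_1d_1 .
\]
Hence $p_1>0$, and the ratios $q\coloneqq(1-p_1)/p_1$ and $u\coloneqq p_{-1}/p_1$ satisfy $qd_2+2u\leq d_1$. In particular, $q\leq d_1/d_2$ and $2u\leq d_1$. Dividing \eqref{eq:ca} by $p_1^2$, we obtain
\[
\tau(\lambda)(1-u)^2\leq4\theta_1u+\theta_2\Big(\sqrt q+\sqrt{u(1+q)}\Big)^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\sqrt q+\sqrt{u(1+q)}\Big)^2\leq(qd_2+2u)\Big(\frac1{d_2}+\frac{1+q}2\Big)\leq\frac{d_1}{d_2}\Big(1+\frac{d_1}2\Big)+\frac{d_1}2 .
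\]
The claim now follows from $(1-u)^2\geq1-d_1$, from $\theta_2\leq1/3$, and from \eqref{eq:ratios}.
\end{proof}

\begin{proposition}\label{prop:small}
If $\delta>0$ and $|K|\leq|\Omega|/100$, then $\la<w(L)$.
\end{proposition}

\begin{proof}
Suppose that $\la\geq w(L)$. By Lemma~\ref{lem:tau}, $\delta<1$ and
\[
\ell>w(L)\geq w(\log10)=\log10-\tfrac{99}{101}>1.32 .
\]
For $\ell\geq1.32$ we have
\begin{equation}\label{eq:num}
\sinh^2\ell>3\qquad\text{and}\qquad2\theta_1+\tfrac16<\tfrac13\sinh^2\ell .
\end{equation}
Indeed, $\sinh^2(1.32)>3.02$ and $g'(1.32)<0.4$, and the function $\frac13\sinh^2\ell-2g'(\ell)$ is increasing in this range because $g''\leq1/3$. Using also \eqref{eq:pade}, we get
\begin{equation}\label{eq:d1}
d_1=\frac{1}{\sinh^2\ell\,(\coth\delta+\coth\ell)}\leq\frac{\delta}{(1+\delta)\sinh^2\ell}\leq\frac{\delta}{3(1+\delta)}\leq g'(\delta).
\end{equation}
Therefore $d_1<1$ and $\coth\delta-\coth\ell=\mu+g'(\delta)-d_1\geq\mu$.

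We take $\lambda=w(L)$ in \eqref{eq:quant} and multiply by $\mu$. Since $\mu\,\tau(\lambda)>1$ and $\mu\leq(1-\delta)/\delta$, inequalities \eqref{eq:num} and \eqref{eq:d1} give
\[
1-d_1<\Big(2\theta_1+\frac16\Big)\mu\,d_1+\frac{2+d_1}3\leq\frac{1-\delta}{3(1+\delta)}+\frac{2+d_1}3 .
\]
This means that $d_1>\frac{\delta}{2(1+\delta)}$, which contradicts \eqref{eq:d1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renorm}]
We have $L=\log(R/\varepsilon)$. If $\Omega=B_R(\xi)$, then $\la=w(L)$ and the limit is $\log R-1$. Otherwise $\rho<R$, by the area formula for the Riemann map.

The conformal map of $\Omega$ onto the unit disk sending $\xi$ to $0$ maps $\partial B_\varepsilon(\xi)$ between two circles of radii $(1+o(1))\varepsilon/\rho$ centered at $0$. By the monotonicity of the modulus, $\ell=\log(\rho/\varepsilon)+o(1)$. Hence $\delta\to\delta_0\coloneqq\log(R/\rho)>0$ and $d_1\to0$. Since $\theta_1<1$, Lemma~\ref{lem:quant} with $\lambda=\la$ gives
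\[
\limsup_{\varepsilon\to0}\frac1{\ell-\la}\leq1+\frac2{3(\coth\delta_0-1)}=\frac{2\rho^2+R^2}{3\rho^2},
\]
which is the first inequality. The second one is then strict, because $\frac12\log u-\frac{3u}{2u+1}$ is strictly increasing in $u=\rho^2/R^2$.
\end{proof}

\subsection{Edge dislocations: sections of arbitrary thickness}
We call $\Sigma$ \emph{symmetric} if it is invariant under a nontrivial rotation, say of angle $\alpha$. Conjugating this rotation by $f$ gives an automorphism of the annulus which preserves each boundary circle. It is therefore of the form $\zeta\mapsto e^{i\alpha'}\zeta$ with $e^{i\alpha'}\neq1$, and $h(e^{i\alpha'}\zeta)=e^{i\alpha}h(\zeta)$. Thus $e^{in\alpha'}=e^{i\alpha}$ whenever $h_n\neq0$, so that
\begin{equation}\label{eq:gap}
p_np_{n+1}=0\quad\text{for every $n$, if $\Sigma$ is symmetric.}
\end{equation}

Set $c_0\coloneqq1+1/\sqrt3=1.577\ldots$ If the modulus is not too small, the case $k=1$ of \eqref{eq:ck} suffices.

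\begin{proposition}\label{prop:near}
Let $\delta>0$. Then $\lgm<w(L)$ in each of the following cases:
\[
\text{\rm(a) }L\leq c_0\ell;\qquad\text{\rm(b) }\ell\geq1;\qquad\text{\rm(c) }\Sigma\text{ is symmetric and }L<2\ell .
\]
\end{proposition}

\begin{proof}
Suppose that $\lgm\geq w(L)$, and let $\tau\coloneqq\tau(w(L))$. By Lemma~\ref{lem:tau}, $\delta<1$ and $\tau>1/\mu>\delta$. In all three cases $\delta<\ell$, so $p_1>0$ by \eqref{eq:area}. In case (c), this gives $p_2=0$ by \eqref{eq:gap}. We let $m=2$ in cases (a) and (b), and $m=3$ in case (c), so that \eqref{eq:lower} holds.

\smallskip\noindent\emph{Step 1 (we have $\theta_2d_1/d_m\leq1/\mu$).} In case (c) this follows from \eqref{eq:ratios}, because $\sinh3\ell\leq2\cosh\ell\,\sinh2\ell$ and $\coth\delta-\coth2\ell\geq\mu$. For $m=2$, by \eqref{eq:ratios}, the claim is equivalent to
\begin{equation}\label{eq:star}
3\coth\ell-2\coth(\ell+\delta)\leq3\coth\delta-\frac2\delta .
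\end{equation}

In case (a) we have $\ell\geq\sqrt3\,\delta$. The left-hand side of \eqref{eq:star} decreases in $\ell$, so it is enough to take $\ell=\sqrt3\,\delta$. Writing $\coth x=1/x+g'(x)$, the terms in $1/\delta$ cancel, and \eqref{eq:star} becomes $3g'(\ell)-2g'(\ell+\delta)\leq3g'(\delta)$. This holds because $g'$ is increasing and concave, so that the left-hand side is at most $g'(\ell)\leq\sqrt3\,g'(\delta)$.

In case (b), the left-hand side of \eqref{eq:star} is at most $3\coth1-2$, which is the value of the right-hand side at $\delta=1$. The right-hand side has derivative $(2-3S(\delta)^{-2})/\delta^2$. This is negative on $(0,1]$, since $\sinh^2(1)<3/2$.

\smallskip\noindent\emph{Step 2 (conclusion).} By Step 1, $\theta_2d_1<\tau d_m$. Moreover, $\theta_1+\theta_2\leq2\ell/3$ and
\[
d_1\tanh L=\frac{\sinh\delta}{\sinh\ell\,\cosh L}\leq\frac\delta\ell ,
\]
so that $(\theta_1+\theta_2)d_1<2\tau\coth L$.

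On the other hand, \eqref{eq:ck} with $k=1$ and \eqref{eq:Theta2} give $(\tau+\theta_1)(p_1-p_{-1})\leq\theta_1p_1+\theta_2(1-p_1)$, that is,
\[
\tau\,(p_1-p_{-1})\leq\theta_2\,p_*+(\theta_1+\theta_2)\,p_{-1}.
\]
Combining this with \eqref{eq:lower}, we obtain
\[
\big(\tau d_m-\theta_2d_1\big)\,p_*+\big(2\tau\coth L-(\theta_1+\theta_2)d_1\big)\,p_{-1}\leq0 .
\]
Both coefficients are positive. Hence $p_1=1$, which contradicts $\delta>0$.
\end{proof}

If the modulus is small compared with $L$, we use \eqref{eq:ck} for many values of $k$ at once.

\begin{proposition}\label{prop:far}
If $L\geq c_0\ell$, then $\lgm<\frac43w(L)$. If $\Sigma$ is symmetric and $L\geq2\ell$, then $\lgm<w(L)$.
\end{proposition}

\begin{proof}
Let $N\coloneqq3L/(2\ell)$, let $\kappa\coloneqq\kappa(\lgm)$, and let $J$ be the set of integers $k$ with $1\leq k<N$ and $p_k>0$. By Lemma~\ref{lem:sum} and \eqref{eq:gap},
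\[
\sum_{k\in J}k(N-k)\leq\Gamma\,\frac{N^3}6,
\]
with $\Gamma=1$ in the first case and $\Gamma=5/8$ in the second one.

By \eqref{eq:area}, $\coth L-\coth(N\ell)=\sum_np_n\big(\coth(n\ell)-\coth(N\ell)\big)$. The terms with $n\notin J$ are nonpositive. For $k\in J$, the term with $n=-k$ is at most $-p_{-k}\big(\coth(k\ell)-\coth(N\ell)\big)$. Using \eqref{eq:ck} and the monotonicity of $g'$, we get
\begin{align*}
\coth L-\coth\frac{3L}2&\leq\sum_{k\in J}(p_k-p_{-k})\big(\coth(k\ell)-\coth(N\ell)\big)\\
&\leq\frac{\kappa\ell^3}{3}\sum_{k\in J}k^2\Big(\frac1{k\ell}-\frac1{N\ell}\Big)\leq\Gamma\,\frac{\kappa L^2}{8}.
\end{align*}
The left-hand side equals $\big(3L\cosh(L/2)\,S(3L/2)\big)^{-1}$. This is at least $e^{-L^2/2}/(3L)$, because $\cosh x\leq e^{x^2/2}$ and $S(x)\leq e^{x^2/6}$. Recall that $1/\lgm=1/\ell+\kappa$. Setting $u\coloneqq L^2$ and using \eqref{eq:pade}, we arrive at
\begin{equation}\label{eq:far}
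\frac{w(L)}{\lgm}\geq\frac{1}{3+\frac65u}\Big(\frac L\ell\,u+\frac8{3\Gamma}\,e^{-u/2}\Big).
\end{equation}

We now bound $e^{-u/2}$ from below by a tangent line. In the first case we use $e^{-u/2}\geq\frac12(1+\log2-\frac u2)$. The bracket in \eqref{eq:far} is then at least
\[
\tfrac43(1+\log2)+\big(c_0-\tfrac23\big)u>2.25+0.9\,u=\tfrac34\big(3+\tfrac65u\big).
\]
In the second case we use $e^{-u/2}\geq e^{-1}(2-\frac u2)$. The bracket is then at least
\[
\frac{128}{15e}+\Big(2-\frac{32}{15e}\Big)u>3.13+1.21\,u>3+\tfrac65u .\qedhere
\]
\end{proof}

\subsection{The determinant}
It remains to combine the two kinds of defect. Whenever our bound on $\lgm$ is not sharp, the deficit is large, and the gain in Proposition~\ref{prop:wedge} makes up for the loss.

\begin{proposition}\label{prop:det}
If $\delta>0$, then $\det\M(\Sigma)>\det\M(\Sigma^*)$.
\end{proposition}

\begin{proof}
By \eqref{eq:det} and Propositions~\ref{prop:wedge} and~\ref{prop:annulus},
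\[
\det\M(\Sigma)\geq\frac{256\,\pi^4}{|\Sigma|\,V(\ell)\,\lgm^2},\qquad\det\M(\Sigma^*)=\frac{256\,\pi^4}{|\Sigma|\,V(L)\,w(L)^2}.
\]
Since $V(\ell)<V(L)$, the claim is clear if $\lgm<w(L)$. Otherwise, Proposition~\ref{prop:near} shows that $\ell<1$ and $L>c_0\ell$. Then $\lgm^2<\frac{16}9w(L)^2$ by Proposition~\ref{prop:far}, and $V(\ell)<\frac9{16}V(L)$ by Lemma~\ref{lem:g}(iii).
\end{proof}

\section{Conclusions}

We have extended Carleman's extremal property of the concentric annulus from screw dislocations to the in-plane distortions of Volterra. For the determinant of the cell matrix of \cite{CFM}, and for wedge disclinations, the annulus is the unique optimal section at every thickness. For the mean energy of an edge dislocation the answer depends on the thickness: the annulus is optimal for small cores, but not for thin walls.

Two questions are not settled here. First, we do not know the largest area ratio up to which Theorem~\ref{thm:main}(III) holds; the value $1/100$ has not been optimized. Second, we expect $\lgm\leq w(L)$ for every hollow section. For sections without rotational symmetry and with $\ell<\min\{1,L/c_0\}$, we have proved this only up to the factor $4/3$.

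\appendix

\section{Some useful results}\label{app:A}

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(i)] The function $g''$ is even, positive, and decreasing on $(0,\infty)$, with $g''(0)=1/3$. In particular, for $x>0$, the function $g'$ is increasing and concave, $0<g'(x)\leq\min\{1,x/3\}$, and $S(x)\leq e^{x^2/6}$.
\item[(ii)] For $x>0$,
\begin{equation}\label{eq:pade}
w(x)\geq\frac{x^3}{3+\frac65x^2}\qquad\text{and}\qquad g'(x)\geq\frac{x}{3+\frac15x^2}.
\end{equation}
\item[(iii)] If $0<\ell\leq1$ and $L\geq c_0\ell$, then $V(\ell)<\frac9{16}V(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $g''(x)=x^{-2}-\sinh^{-2}x>0$ and $g'''(x)=2\big(\cosh x-S(x)^3\big)/\sinh^3x$. The latter is negative for $x>0$ by the classical inequality $S^3>\cosh$ of Lazarevi\'c. To check this inequality, note that the coefficient of $x^{2j}$ in $S(x)^3$ is $\frac{3^{2j+3}-3}{4\,(2j+3)!}$. It equals $\frac1{(2j)!}$ for $j=0,1$ and is larger for $j\geq2$.

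(ii) Both inequalities are equivalent to $(15x+x^3)\cosh x-(15+6x^2)\sinh x\geq0$. The coefficient of $x^{2j+1}/(2j+1)!$ in this expression is $8j(j-1)(j-2)\geq0$.

(iii) Let $u=\ell^2\leq1$. By (i),
\[
\frac1{V(\ell)}\geq\frac1{1-e^{-u/3}}=\frac12+\frac12\coth\frac u6\geq\frac12+\frac3u .
\]
Since $S(x)^2\geq1+\frac13x^2+\frac2{45}x^4$, we also have
\[
\frac1{V(x)}=1+\frac1{S(x)^2-1}\leq1+\frac3{x^2}-\frac6{15+2x^2}.
\]
As $c_0^2>2.4$ and $V$ is increasing, the choice $x^2=2.4\,u$ gives $1/V(L)\leq0.7+1.25/u$. For $u\leq1$, this is smaller than $\frac9{16}\big(\frac12+\frac3u\big)$.
\end{proof}

\begin{lemma}\label{lem:Theta}
The function $\Theta$ defined in \eqref{eq:Theta} satisfies \eqref{eq:Theta1} and \eqref{eq:Theta2}.
\end{lemma}

\begin{proof}
From $\sinh(x+y)\sinh(x-y)=\sinh^2x-\sinh^2y$ we get
\[
S(x+y)S(x-y)-S(x)^2=y^2\,\frac{S(x)^2-S(y)^2}{x^2-y^2}.
\]
Since $S(x)^2-S(y)^2=2S(x)S(y)\sinh(g(x)-g(y))$, the identity in \eqref{eq:Theta1} follows. Next, we write
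\[
\Theta(x,y)=\frac{2\big(g(x)-g(y)\big)}{x^2-y^2}\cdot\frac{S\big(g(x)-g(y)\big)}{S(x-y)} .
\]
The first factor is the mean of $g'(u)/u$ between $|y|$ and $|x|$ for the measure $u\,\ud u$, so it lies in $(0,1/3]$. The second factor is at most $1$, because $|g'|\leq1$. This proves \eqref{eq:Theta1}.

For $x\geq y>0$, both factors are nonincreasing in $x$. For the first one, this holds because $g'(u)/u$ decreases. The second one has logarithmic derivative
\[
g'\big(g(x)-g(y)\big)\,g'(x)-g'(x-y)\leq0 .
\]
Moreover, $\Theta(-x,y)\leq\Theta(x,y)$ for $x,y>0$, by \eqref{eq:Theta}. Hence $\theta_n\leq\theta_2$ for $|n|\geq2$. The values of $\theta_1$ and $\theta_2$ follow from \eqref{eq:Theta} and from $S(2\ell)=S(\ell)\cosh\ell$. Finally,
\[
\theta_{-1}=\frac{g'(\ell)}{S(2\ell)}\leq\frac{\ell}{3\cosh\ell}\leq\theta_2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
Let $N>0$ be a real number and let $J$ be a set of integers contained in $[1,N)$. Then $\sum_{k\in J}k(N-k)\leq N^3/6$. If $N\geq3$ and $J$ contains no two consecutive integers, the sum is at most $\frac58\cdot\frac{N^3}6$.
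\end{lemma}

\begin{proof}
Let $j$ be the largest integer smaller than $N$, and let $x=\sqrt{j(j+1)}\leq j+\frac12$. Then
\[
6\sum_{k=1}^jk(N-k)=x^2(3N-2j-1)\leq x^2(3N-2x)\leq N^3 .
\]
In the second case, the intervals $(k-1,k+1)$, $k\in J$, are disjoint subsets of $(0,\infty)$, and $2k(N-k)=\int_{k-1}^{k+1}\big(x(N-x)+\frac13\big)\,\ud x$. Since $x(N-x)\leq-N(x-N)$ for $x>N$,
\[
2\sum_{k\in J}k(N-k)\leq\int_0^\infty\Big(x(N-x)+\frac13\Big)_+\ud x\leq\frac{N^3}6+\frac N3+\frac1{18N}.
\]
For $N\geq3$, the right-hand side is at most $\big(1+\frac29+\frac1{243}\big)\frac{N^3}6<\frac54\cdot\frac{N^3}6$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:B}

We use polar coordinates $(r,\phi)$, and all integrals in $\phi$ are over $(-\pi/2,\pi/2)$. By the strict Jensen inequality, $\big(\frac1\pi\int\sqrt{\cos\phi}\,\ud\phi\big)^4<\frac1\pi\int\cos^2\phi\,\ud\phi=\frac12$. We can therefore fix $c>0$ so small that the smooth function $T(\phi)\coloneqq(\cos^2\phi+c)^{1/4}$ satisfies
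\[
\overline T^{\,4}<\frac12,\qquad\text{where}\quad\overline T\coloneqq\frac1\pi\int T\,\ud\phi .
\]
For small $\eta>0$, consider the convex sets
\[
K\coloneqq\{r\leq1,\ x_1\geq0\},\qquad\Omega\coloneqq\{r<1+\eta T(\phi),\ x_1>-\eta^2\}.
\]
Then $|K|=\pi/2$ and $|\Sigma|=\pi\eta\overline T+O(\eta^2)$. Hence $L=\eta\overline T+O(\eta^2)$ and $w(L)=\frac13\eta^3\overline T^{\,3}(1+O(\eta))$.

Let $\chi(u)$ be equal to $1$ for $u\leq0$, to $1-3u^2+2u^3$ on $[0,1]$, and to $0$ for $u\geq1$. Then $\int_0^1(\chi'')^2=12$. The $C^{1,1}$ function
\[
v(x)\coloneqq x_1\,\chi\Big(-\frac{x_1}{\eta^2}\Big)\,\chi\Big(\frac{r-1}{\eta T(\phi)}\Big)
\]
vanishes outside $\Omega$ and equals $x_1$ on $K$, so that $v\in\Adm$.

The set $\Sigma\cap\{x_1<0\}$ has area $O(\eta^2)$, and $\Delta v=O(\eta^{-2})$ there. In $\Sigma\cap\{x_1>0\}$ we have $\Delta v=(\eta T)^{-2}\chi''\cos\phi+O(\eta^{-1})$. Since $\cos^2\phi\leq T^4$, it follows that
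\[
\int_\Sigma(\Delta v)^2\,\ud x=\frac{12}{\eta^3}\int\frac{\cos^2\phi}{T^3}\,\ud\phi+O(\eta^{-2})\leq\frac{12\pi\overline T}{\eta^3}+O(\eta^{-2}).
\]
By \eqref{eq:W}, $W(e_1)\geq\eta^3(1+O(\eta))/(3\overline T)$. Since $\la\geq\frac12W(e_1)$, we conclude that
\[
\liminf_{\eta\to0}\frac{\la}{w(L)}\geq\frac1{2\,\overline T^{\,4}}>1 .
\]
As $|K|/|\Omega|\to1$ when $\eta\to0$, the proposition is proved.\qed

\end{document}
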